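# On the global solution in polynomial time of a one-dimensional nonlinear parabolic boundary control problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the one-dimensional heat equation with an analytic nonlinear boundary condition, one box constrained boundary control, terminal observation and a positive regularization parameter. The data range over a fixed bounded class and satisfy explicit inequalities at the two corners of the controlled boundary. The number of junction points is shown to be uniformly bounded for all stationary controls whose states stay in a fixed range. For rational polynomial data, we deduce that the objective values of all these controls can be computed to accuracy $2^{-N}$ in time polynomial in $N$ and in the length of the input. If a global solution has its state in that range, this yields a control which is globally optimal up to the same accuracy. No second order condition, transversality assumption or starting point is needed. The degree of the polynomial depends on the class.

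**AMS subject classification:** 49K20, 49M05, 90C26, 68Q25

**Keywords:** optimal control, nonlinear boundary condition, global optimization, junction points, bit complexity

## 1 Introduction

In function space, the Lagrange–Newton method doubles the number of correct digits in each step. Goldberg and Tröltzsch [10] proved this for the heat equation with a nonlinear boundary condition and control constraints, under a second order sufficient condition which takes strongly active constraints into account. Casas and Mateos [5] obtained quadratic convergence of an SQP method from a no-gap condition and strict complementarity.

Section 7 of [10] records two reservations. First, the meshes needed to keep pace with the iteration soon become prohibitively large. Second, the theory is local. One may add that its hypotheses concern the unknown solution, and that the limit need not be globally optimal. This leaves open whether $N$ digits of the *global* minimum can be obtained at a cost polynomial in $N$, under assumptions on the data only.

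The global techniques known to us do not give such a bound. Ahmad Ali, Deckelnick and Hinze [1] certify global optimality in elliptic problems when the adjoint state is small, while Pighin [17] shows that semilinear problems can have several minimizers. Lebarbé et al. [15] apply moment relaxations to semilinear heat equations. The complete search method of Houska and Chachuat [13] in Hilbert space has run time bounds, but these are exponential in the number of digits. Polynomial bounds are available for maximizing analytic functions of one variable, see Kawamura et al. [14], and exponential convergence is known for linear parabolic equations, see Perugia, Schwab and Zank [16]. Control constraints, however, destroy analyticity at every junction of an active and an inactive arc.

We prove two results for the one-dimensional model used in the computations of [10].

The first, Theorem 4.1, is a uniform bound for the number of junctions on the closed time interval. For ordinary differential equations, bounds of this type go back to Sussmann [18]. For the linear heat equation with terminal observation the adjoint state is analytic, so switching points can accumulate only at the final time, see Tröltzsch and Wachsmuth [20]. Christof [7] shows that they can do so in the unregularized case. In the nonlinear problem the adjoint state inherits the singularities of the control, and this argument is not available.

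The second, Theorem 6.1, is an algorithm which computes all stationary values, and with them the global minimum, in polynomial time. The stationary controls may be degenerate or nonisolated. This is a complexity result: the exponent is large, and we do not claim practical efficiency.

The problem (P) is to minimize

$$J(u)=\frac12\int_0^1\big(y(T,x)-y_T(x)\big)^2dx+\frac\lambda2\int_0^Tu(t)^2dt \tag{1.1}$$

subject to

$$y_t=y_{xx},\qquad y(0,\cdot)=y_0,\qquad y_x(t,0)=0,\qquad y_x(t,1)=b(y(t,1))+u(t) \tag{1.2}$$

and

$$u_a\le u(t)\le u_b. \tag{1.3}$$

States are bounded weak solutions, and controls without a state are discarded. We fix positive integers $R$ and $L$ and assume the following.

**(A1)** $T,\lambda\in[1/L,L]$, $-L\le u_a<u_b\le L$, and $y_0,y_T$ have norm at most $L$ in $C^2[0,1]$.

**(A2)** $b$ is real analytic on $\mathbb R$. It is holomorphic with $|b|\le L$ in the complex $1/L$-neighborhood of $[-R,R]$.

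**(A3)** For both $u_*\in\{u_a,u_b\}$, with $y_*=y_T(1)-\lambda u_*$,

$$|b(y_*)+u_*+\lambda u_*b'(y_*)-y_T'(1)|\ge 1/L, \tag{1.4}$$

$$u_*=0\qquad\text{or}\qquad \big|u_*\,b''(y_0(1))\,\big(b(y_0(1))+u_*-y_0'(1)\big)\big|\ge 1/L. \tag{1.5}$$

A given problem with analytic $b$ and $C^2$ data satisfies these assumptions for large $L$ as soon as the expressions in (A3) do not vanish.

We consider stationary controls with $|y(t,1)|\le R$. If $b$ is non-increasing, as in [10], the comparison principle bounds all states, so this is no restriction for large $R$. The same holds if some interval $[y_-,y_+]$ contains the range of $y_0$ and $b(y_+)+u_b\le0\le b(y_-)+u_a$. In both cases (P) has a global solution, cf. [19].

Unless stated otherwise, constants $c,C>0$ and $O$-terms depend only on $R$ and $L$. By $\|\cdot\|$ we denote the supremum norm.

## 2 The boundary integral equation

For $\operatorname{Re}z>0$, the Neumann heat kernel of $(0,1)$ with both space arguments equal to $1$ is

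$$k(z)=1+2\sum_{j\ge1}e^{-j^2\pi^2z}=(\pi z)^{-1/2}\sum_{j\in\mathbb Z}e^{-j^2/z}. \tag{2.1}$$

For bounded $\operatorname{Re}z$, the first series gives

$$|k(z)|\le C(\operatorname{Re}z)^{-1/2},\qquad |k'(z)|\le C(\operatorname{Re}z)^{-3/2}. \tag{2.2}$$

The second shows that $k(t)-(\pi t)^{-1/2}$ is smooth up to $t=0$ and that

$$|k(z)|\le C|z|^{-1/2}\qquad\text{if }\operatorname{Re}(1/z)\ge1/2. \tag{2.3}$$

Let $E_f(t)$ be the value at $x=1$ of $e^{t\Delta}f$, where $\Delta$ is the Neumann Laplacian. By the method of images, $E_f$ is holomorphic in the right half-plane and bounded by $C\|f\|$ for $|\arg z|\le\pi/4$. Integration by parts yields

$$E_f'=E_{f''}-f'(1)k+f'(0)k_1,\qquad k_1(t)=(\pi t)^{-1/2}\sum_{j\in\mathbb Z}e^{-(j+1/2)^2/t}, \tag{2.4}$$

and $k_1$ is bounded. We put

$$K_+f(t)=\int_0^tk(t-s)f(s)\,ds,\qquad K_-f(t)=\int_t^Tk(s-t)f(s)\,ds,\qquad Hf(t)=\int_0^Tk(2T-t-s)f(s)\,ds.$$

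The next lemma is immediate from (2.2).

**Lemma 2.1** *The operators $K_\pm$ and $H$ are bounded from $L^\infty(0,T)$ to $C^{1/2}[0,T]$. If $f$ vanishes outside a set of measure $\mu$, its images have supremum norm at most $C\sqrt\mu\,\|f\|$.*

From now on $y(t)$ stands for $y(t,1)$. With $g_+=b(y)+u$, equation (1.2) is equivalent to $y=E_{y_0}+K_+g_+$. Setting $a_-(t)=E_{y_0}(2T-t)-E_{y_T}(T-t)$, we obtain from the semigroup property

$$J(u)=\tfrac12\|e^{T\Delta}y_0-y_T\|_{L^2}^2+\int_0^T\Big(a_-g_++\tfrac12g_+Hg_++\tfrac\lambda2u^2\Big)dt. \tag{2.5}$$

## 3 The optimality system

The adjoint state solves $-p_t=p_{xx}$ with $p(T,\cdot)=y(T,\cdot)-y_T$, $p_x(t,0)=0$ and $p_x(t,1)=b'(y(t))p(t,1)$. Again we write $p(t)=p(t,1)$. Let $\tilde u$ be another control with state $\tilde y$, and let $z=\tilde y-y$. Testing the equation for $z$ with $p$ gives

$$
\begin{aligned}
J(\tilde u)-J(u)={}&\int_0^T(\lambda u+p)(\tilde u-u)\,dt+\tfrac\lambda2\|\tilde u-u\|_{L^2}^2+\tfrac12\|z(T,\cdot)\|_{L^2}^2\\
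&+\int_0^Tp\,\big(b(\tilde y)-b(y)-b'(y)z\big)\,dt .
\end{aligned}\tag{3.1}
$$

Let $P$ be the projection onto $[u_a,u_b]$, and set

$$w=(y,p),\qquad a=(E_{y_0},a_-),\qquad F(w,u)=\big(b(y)+u,\;b'(y)p\big),$$

$$K(g_+,g_-)=(K_+g_+,\;Hg_++K_-g_-).$$

The first order necessary conditions read

$$w=a+KF(w,u),\qquad u=P(-p/\lambda). \tag{3.2}$$

We call $u$ *stationary* if (3.2) holds with $\|y\|\le R$, and we call $J(u)$ a *stationary value*. A *junction point* is any $t\in[0,T]$ with $-p(t)/\lambda\in\{u_a,u_b\}$, so touching points are included.

For stationary controls, the weakly singular Gronwall inequality [12, Lemma 7.1.1] gives $\|p\|\le R_1$ with an integer $R_1=R_1(R,L)$. Write $g=(g_+,g_-)=F(w,u)$, $d(t)=\min(t,T-t)$ and $\ell(t)=1+|\log d(t)|$, and put

$$\alpha_0=g_+(0)-y_0'(1),\qquad \alpha_T=g_+(T)-g_-(T)-y_T'(1).$$

**Lemma 3.1** *For every stationary control, $\|w\|_{C^{1/2}}\le C$, $w\in C^1(0,T)^2$, and*

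$$y'(t)=\alpha_0k(t)+O(\ell(t)),\qquad p'(t)=\alpha_Tk(T-t)+O(\ell(t)). \tag{3.3}$$

*Moreover, for $t\le T/2$,*

$$p'(t)=\pi^{-1}\alpha_0\,b''(y(0))\,p(0)\log(1/t)+O(1). \tag{3.4}$$

*Proof:* By Lemma 2.1 and (2.4), $w$ is bounded in $C^{1/2}$, and hence so is $g$. Subtracting $g_+(T)$ under the integral, we find

$$(Hg_+)'(t)=g_+(T)k(T-t)+O(\ell(t)).$$

The Abel integral maps $C^{1/4}$ functions vanishing at the initial point into $C^{3/4}$, see [11]. Thus $w$ is the sum of a $C^{3/4}$ function and a function with derivative $O(d^{-1/2})$. It follows that

$$|g(s)-g(t)|\le C\min\{|s-t|^{1/2},\ d(t)^{-1/4}|s-t|^{3/4}\}.$$

Therefore $K_+g_+$ is continuously differentiable on $(0,T)$, with

$$(K_+g_+)'(t)=k(t)g_+(t)+\int_0^tk'(t-s)\big(g_+(s)-g_+(t)\big)ds=g_+(0)k(t)+O(\ell(t)).$$

Likewise $(K_-g_-)'(t)=-g_-(T)k(T-t)+O(\ell(t))$. Together with (2.4), this proves (3.3).

For $t\le T/2$ the derivatives of $a_-$ and $Hg_+$ are bounded, so $p'(t)=\int_t^Tk(s-t)g_-'(s)\,ds+O(1)$. By (3.3),

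$$g_-'(s)=\alpha_0b''(y(0))p(0)\,k(s)+O\big(\ell(s)+k(T-s)\big).$$

The remainder contributes $O(1)$ to the integral. Since $\int_t^Tk(s-t)k(s)\,ds=\pi^{-1}\log(1/t)+O(1)$, we obtain (3.4). □

## 4 The number of junction points

Although $p$ is not analytic, its distance to a threshold obeys the interpolation estimate of an analytic function. The reason is that, in imaginary time, the forward and the backward heat equation both become Schrödinger equations. The optimality system can then be solved as an initial value problem.

Continuation in an imaginary direction is classical for elliptic equations, see Garabedian [9]. Dividing a Cauchy integral by a vanishing weight is Carleman's device [4].

**Lemma 4.1** *Let $C_0\ge1$. Suppose that for $|t|\le1/C_0$ the pair $w=(w_+,w_-)$ satisfies*

$$w_+(t)=A_+(t)+\int_{-\infty}^tk(t-s)g_+(s)\,ds,\qquad w_-(t)=A_-(t)+\int_t^\infty k(s-t)g_-(s)\,ds,$$

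$$|g(t)-G(w(t))|\le C_0|q(t)|,\qquad q:=w_--q_*.$$

*Here $q_*$ is a number, $g$ is supported in $[-C_0,C_0]$, and $A_\pm$ are holomorphic for $|z|<1/C_0$. The map $G$ is holomorphic in the $1/C_0$-neighborhood of the range of $w$. Let $q_*$, $g$, $A_\pm$ and $G$ be bounded by $C_0$.*

*Then there are an interval $I$ centered at $0$ and a constant $C$, both depending only on $C_0$, with the following property. For all $m\ge1$ and all distinct $t_1,\dots,t_m\in I$,*

$$\max_I|q|\le Cm\Big(2^{-m}+|I|^{m-1}\max_j\Big|\frac{q(t_j)}{\omega'(t_j)}\Big|\Big),\qquad \omega(z):=\prod_j(z-t_j). \tag{4.1}$$

*Proof:* In this proof, constants depend only on $C_0$. Let $D=\{|z|\le r\}$ with a small $r\le1/8$, and let $I=[-r/10,r/10]$.

*Step 1: Two families of arcs.* Put $\gamma_\pm(\eta)=i\eta\pm\eta^2$. For either sign, each $z\in D$ has a unique representation $z=t+\gamma_\pm(\eta)$ with real $t$ and $\eta=\operatorname{Im}z$. For $s\in[-r,r]$,

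$$|t+\gamma_\pm(\eta)-s|^2=(t-s)^2+\eta^2\big(1\pm2(t-s)\big)+\eta^4 \tag{4.2}$$

increases with $|\eta|$. In particular, the arc from $t$ to $z$ lies in $D$.

If $\sigma$ lies between $0$ and $\eta$, then $\zeta=\gamma_+(\eta)-\gamma_+(\sigma)=(\eta-\sigma)(i+\eta+\sigma)$ satisfies $\operatorname{Re}(1/\zeta)\ge1/2$. By (2.3),

$$|k(\gamma_+(\eta)-\gamma_+(\sigma))|\le C|\eta-\sigma|^{-1/2}. \tag{4.3}$$

*Step 2: Extension of $w$.* We look for a continuous $W=(W_+,W_-)$ on $D$ such that

$$
\begin{aligned}
W_+(z)&=A_+(z)+\int_{-\infty}^tk(z-s)g_+(s)\,ds+\int_t^zk(z-\zeta)G_+(W(\zeta))\,d\zeta,\\
W_-(z)&=A_-(z)+\int_t^\infty k(s-z)g_-(s)\,ds+\int_z^tk(\zeta-z)G_-(W(\zeta))\,d\zeta.
\end{aligned}\tag{4.4}
$$

The first line uses the foot point $t$ and the arc given by $\gamma_+$, and the second those given by $\gamma_-$. The reflection $z\mapsto-z$ interchanges the two lines, so we write estimates for the first only.

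Let $W^0$ be the right-hand side of (4.4) without the arc integrals. Splitting the real integral at $s=-2r$ and using (2.2), we get $W^0=w(0)+O(\sqrt r)$. By (4.3), the arc integrals have size and Lipschitz constant $O(\sqrt r)$ on the ball $\|W-w(0)\|\le1/(2C_0)$. For small $r$, the Picard iterates $W^\nu$ therefore converge uniformly to a solution $W$. All of them equal $w$ on $[-r,r]$.

*Step 3: The Cauchy–Riemann defect.* Write $\gamma=\gamma_+$. Let $f$ be continuous on $D$ with $\bar\partial f\in L^1$, and put

$$U(z)=\int_{-\infty}^tk(z-s)g_+(s)\,ds+\int_t^zk(z-\zeta)f(\zeta)\,d\zeta.$$

Then, in the sense of distributions,

$$\bar\partial U=\gamma'(\eta)\Big[\frac{k(\gamma(\eta))}{2i}\big(g_+(t)-f(t)\big)+\int_0^\eta k\big(\gamma(\eta)-\gamma(\sigma)\big)\,\bar\partial f\big(t+\gamma(\sigma)\big)\,d\sigma\Big]. \tag{4.5}$$

Indeed, $2i\bar\partial=\gamma'(\eta)\partial_t-\partial_\eta$ in the coordinates $(t,\eta)$. For smooth $f,g_+$ and the kernel $k(\cdot+\varepsilon)$, formula (4.5) follows by differentiation and one integration by parts in $\sigma$. Mollification removes the smoothness assumption. We may then let $\varepsilon\downarrow0$, because (2.2) and (4.3) hold uniformly for the shifted kernels.

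Now define

$$\chi(z)=1+\sum_j\frac r{|z-t_j|},\qquad \rho=|\omega|\chi,\qquad \Lambda=\max_{[-r,r]}\frac{|q|}\rho .$$

The weight $\rho$ is continuous and positive. It is a sum of products of the distances $|z-t_j|$, so by (4.2) it does not decrease along either family of arcs.

Let $N_\nu$ be the essential supremum of $|\eta|^{1/2}|\bar\partial W^\nu|/\rho$. It is finite for $\nu=0$, by (4.5) with $f=0$. We use the chain rule $\bar\partial G(W^\nu)=G'(W^\nu)\bar\partial W^\nu$, the bound $|g(t)-G(w(t))|\le C_0\Lambda\rho(t)$, and the identity $\int_0^\eta(\eta-\sigma)^{-1/2}\sigma^{-1/2}d\sigma=\pi$ for $\eta>0$. Then (4.5) gives

$$N_{\nu+1}\le C\Lambda+C\sqrt r\,N_\nu .$$

For small $r$, passing to the limit yields

$$|\bar\partial W(z)|\le C\Lambda\,|\operatorname{Im}z|^{-1/2}\rho(z). \tag{4.6}$$

Neither $C$ nor the choice of $r$ depends on $m$ or on the $t_j$.

*Step 4: Absorption.* Let $Q=W_--q_*$, and let $t\in[-r/2,r/2]$ differ from all $t_j$. Apply the Cauchy–Pompeiu formula at $t,t_1,\dots,t_m$ and combine the results by partial fractions:

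$$\frac{q(t)}{\omega(t)}=\sum_j\frac{q(t_j)}{\omega'(t_j)(t-t_j)}+\frac1{2\pi i}\int_{\partial D}\frac{Q(\zeta)\,d\zeta}{\omega(\zeta)(\zeta-t)}-\frac1\pi\int_D\frac{\bar\partial Q(\zeta)\,dA}{\omega(\zeta)(\zeta-t)}.$$

With $\mu=\max_j|q(t_j)/\omega'(t_j)|$, the sum is bounded by $\mu\chi(t)/r$. Since $|\omega(z)|\ge(2r/5)^m$ for $|z|\ge r/2$, the contour integral is bounded by $C(2r/5)^{-m}$. For the area integral we use

$$\frac{\chi(\zeta)}{|\zeta-t|}\le\frac1{|\zeta-t|}+\sum_j\frac r{|t-t_j|}\Big(\frac1{|\zeta-t|}+\frac1{|\zeta-t_j|}\Big)$$

and $\int_D|\operatorname{Im}\zeta|^{-1/2}|\zeta-s|^{-1}dA\le C\sqrt r$ for $s\in[-r,r]$. By (4.6), the area integral is bounded by $C\sqrt r\,\Lambda\chi(t)$.

For $r/2\le|t|\le r$ we have $|q|/\rho\le C(2r/5)^{-m}$ directly. Altogether,

$$\Lambda\le\mu/r+C(2r/5)^{-m}+C\sqrt r\,\Lambda .$$

We fix $r$ so small that the last term can be absorbed. Since $\rho\le(1+5m)(r/5)^m$ on $I$, estimate (4.1) follows. □

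**Theorem 4.1** *Under (A1)–(A3), there is a number $M=M(R,L)$ such that every stationary control has at most $M$ junction points in $[0,T]$.*

*Proof:* Fix $u_*\in\{u_a,u_b\}$ and put $q=p+\lambda u_*$. We have to count the zeros of $q$. Note that $|u-u_*|\le|q|/\lambda$.

We begin at the final time, where $y(T)=y_*+q(T)$. If $|q(T)|\le c$ with $c$ small, then (1.4) gives $|\alpha_T|\ge1/(2L)$. By (3.3), $|q'|\ge1$ on an interval $[T-d_0,T)$ with $d_0=d_0(R,L)\le T/4$. If $|q(T)|>c$, then $|q|\ge c/2$ on such an interval, by Hölder continuity. In both cases $q$ has at most one zero in $[T-d_0,T]$, and

$$\max\{|q(T-d_0)|,\ |q(T-d_0/2)|\}\ge c_1(R,L)>0. \tag{4.7}$$

Suppose that $u_*\ne0$. The same argument, based on (1.5) and (3.4), shows that $q$ has at most one zero in $[0,d_0]$, provided $d_0$ was chosen small enough. Lemma 4.1 applies around every $t_0\in[d_0,T-d_0/2]$ with a uniform $C_0$. For this we take $A_+=E_{y_0}$, $A_-=a_-+Hg_+$ and $G=F(\cdot,u_*)$, and we extend $g$ by zero.

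Suppose that $u_*=0$. Then $|g_-|\le C|q|$. We extend $g_-$ by zero and define $p$ for $t<0$ by its integral formula. Lemma 4.1 now applies around every $t_0\in[0,T-d_0/2]$, with the first components and $G$ set to zero.

In either case, the remaining times are covered by a chain of at most $C$ translates of $I$ on which (4.1) holds. We choose them so that neighbors overlap in length at least $|I|/2$.

Take $m\ge2$ equidistant nodes in a subinterval $I'\subset I$ of length $|I|/2$. Then $|\omega'(t_j)|\ge(|I|/4e)^{m-1}$, and (4.1) gives

$$\max_I|q|\le Cm\big(2^{-m}+(4e)^m\max_{I'}|q|\big).$$

By choosing $m$ large, a positive lower bound for $\max_I|q|$ gives one for $\max_{I'}|q|$. Starting from (4.7), we obtain $\max|q|\ge c_2(R,L)>0$ on every interval of the chain.

If such an interval contains $m$ zeros, then (4.1) gives $c_2\le Cm2^{-m}$. This bounds $m$. □

In particular, strict complementarity always holds. This closes the gap between the second order conditions in [10]. Condition (SSC) of that paper requires that, for some $\sigma>0$, the form $J''(u)$ be coercive on the $L^2$ functions vanishing on $I_\sigma=\{|\lambda u+p|\ge\sigma\}$.

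**Corollary 4.1** *Assume (A1)–(A3). Let $u$ be stationary, and suppose that $J(\tilde u)\ge J(u)+\alpha\|\tilde u-u\|_{L^2}^2$ with some $\alpha>0$ for all admissible $\tilde u$ near $u$ in $L^\infty$. Then (SSC) holds.*

*Proof:* The inactive set differs from $Z=\{\lambda u+p=0\}$ by finitely many points. Two-sided variations and density give $J''(u)v^2\ge2\alpha\|v\|_{L^2}^2$ for all $v$ vanishing outside $Z$.

The rest is the usual argument, cf. [6]. If (SSC) failed, there would be unit vectors $v_j\rightharpoonup v$ vanishing on $I_{1/j}$ with $J''(u)v_j^2\le1/j$. The form $J''(u)v^2-\lambda\|v\|_{L^2}^2$ is weakly continuous, and $v$ vanishes outside $Z$. Hence $J''(u)v^2\le0$, so $v=0$. Then $J''(u)v_j^2\to\lambda$, a contradiction. □

## 5 Reduction to finitely many parameters

We now use junction times and nodal values as unknowns, in the spirit of multiple shooting [3]. Their number will not depend on the required accuracy.

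Let $B=[-R,R]\times[-R_1,R_1]$ and $\beta=1/(4L)$. We use a mesh size $h=2^{-j_0}T$, where $j_0=j_0(R,L)$ is chosen below. A *scheme* consists of

- nodes $0=\tau_0<\dots<\tau_n=T$ with gaps at most $2h$ and $n\le T/h+M$,
- nodal values $\xi\in B^{n+1}$,
- labels $\kappa_1,\dots,\kappa_n\in\{-,0,+\}$.

On $[\tau_{j-1},\tau_j)$, let $u^\kappa[p]$ equal $u_a$, $-p/\lambda$ or $u_b$, according to $\kappa_j$. With piecewise linear interpolation $\Pi$ at the nodes, put

$$\Phi(w)=\Pi\xi+(\mathrm{Id}-\Pi)\big(a+KF(w,u^\kappa[p])\big). \tag{5.1}$$

Consider complex functions $w$ with values within $2\beta$ of $B$. By Lemma 2.1, the last term of (5.1) has norm and Lipschitz constant $O(\sqrt h)$ on this set. We choose $j_0$ so that these are at most $\beta/2$ and $1/4$, respectively. We require the same for real $w$ with $P(-p/\lambda)$ in place of $u^\kappa[p]$.

The iterates $w_\nu=\Phi^\nu(\Pi\xi)$ then converge to a fixed point $w=w(\cdot\,;\xi,\tau)$ with $w(\tau_j)=\xi_j$. If $\ell_0$ is the smallest gap, then $w$ and all $w_\nu$ satisfy

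$$|w(t)-w(s)|\le C\big(|t-s|/\ell_0+|t-s|^{1/2}\big). \tag{5.2}$$

We define the *defects*

$$e_j=\big(a+KF(w,u^\kappa[p])\big)(\tau_j)-\xi_j,$$

so that $w=a+KF(w,u^\kappa[p])-\Pi e$. Let $V(\xi,\tau)$ be the right-hand side of (2.5) for $u=u^\kappa[p]$ and $g_+=b(y)+u$.

A real function $w$ with values within $2\beta$ of $B$ is called a *$\delta$-solution* if $\|w-a-KF(w,u)\|\le\delta$ for $u=P(-p/\lambda)$.

**Lemma 5.1** *Let $\delta\le c$. The control $u$ of a $\delta$-solution $w$ has a state and an adjoint state whose traces $\hat w$ satisfy $\|\hat w-w\|\le C\delta$. For two $\delta$-solutions $w,\tilde w$,*

$$|J(u)-J(\tilde u)|\le C\Big(\delta+\max_i|w(ih)-\tilde w(ih)|^2\Big). \tag{5.3}$$

*Proof:* For the first assertion, apply Gronwall's inequality to the state equation and then to the adjoint equation. For small $\delta$ the estimate keeps the state within the domain of (A2), so the state exists up to $T$.

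By the choice of $h$, applied to the nodes $ih$,

$$\|w-\tilde w\|\le\max_i|w(ih)-\tilde w(ih)|+\tfrac14\|w-\tilde w\|+4\delta .$$

The projection formula gives $\int(\lambda u+p)(\tilde u-u)\,dt\ge0$. Hence (3.1) implies

$$J(\tilde u)-J(u)\ge-C\delta-C\|w-\tilde w\|^2 .$$

Interchanging $u$ and $\tilde u$ completes the proof. □

To study the dependence on the nodes, we deform time by $\theta(t)=t+\psi(t)$, where $\psi$ is Lipschitz and $\psi(0)=\psi(T)=0$.

**Lemma 5.2** *There is $c_0>0$ with the following property. Fix a scheme $(\xi^0,\tau^0,\kappa)$ and $t\in[0,T]$. For the scheme $(\xi,\theta(\tau^0),\kappa)$, consider the quantities $w_\nu(\theta(t))$, $w(\theta(t))$, $e_j$ and $V$. They extend to holomorphic functions of $(\xi,\psi)$, bounded by $C$, on*

$$|\xi-\xi^0|<c_0,\qquad\|\psi'\|_{L^\infty}<c_0 .$$

*Proof:* Write (5.1) as an equation for $w\circ\theta$ by substituting $\theta$ in all integrals. The labels then refer to the fixed nodes $\tau^0$.

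Let $\psi$ be complex with $\|\psi'\|_{L^\infty}\le1/2$, and let $s<t$. Then $\theta(t)-\theta(s)$ has real part at least $(t-s)/2$ and argument at most $\pi/6$ in modulus. By Section 2, the transformed $K$ and $a$ are holomorphic in $\psi$ and uniformly bounded. So is the transformed $\Pi$, whose weights are quotients of such differences.

By the Schwarz lemma, all three differ by $O(c_0)$ from their values at $\psi=0$. For small $c_0$, the transformed $\Phi$ therefore maps the ball $\|w-\Pi\xi^0\|\le2\beta$ into itself, with Lipschitz constant $1/2$. Its iterates are holomorphic and converge uniformly. The formulas for $e_j$ and $V$ transform in the same way. □

Taking for $\psi$ a hat function with peak at $t$ and support in one cell, we see that $w_\nu$ and $w$ are holomorphic and bounded in the disc of radius $c_0\operatorname{dist}(t,\tau)$ around $t$.

In the statements on computation, $T,\lambda,u_a,u_b$ are rational, and $b,y_0,y_T$ are polynomials of arbitrary degree given by the lists of all their rational coefficients. We call such data *rational* and denote their total bit length by $s_0$.

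**Lemma 5.3** *For rational data and a rational scheme, one can compute $V$, the $e_j$ and a piecewise polynomial approximation of $w$, each with error at most $2^{-N}$. The time is polynomial in $N$, $s_0$ and the bit length of the scheme.*

*Proof:* We first note that convolutions of $k$ or $k_1$ with rational piecewise polynomials can be evaluated in polynomial time. For a working precision $N'$, omit the arguments below $4^{-N'}$. On a geometric partition of the remaining range, replace the kernel by interpolation polynomials of degree $O(N')$, computed from the rapidly convergent series, and integrate exactly.

The same applies to $H$. It also applies to $E_f$ for polynomial $f$, since iterating (2.4) expresses $E_f$ through such convolutions. Thus $\Phi(\tilde w)$ can be evaluated at rational points in polynomial time whenever $\tilde w$ is piecewise polynomial.

We may assume that $N$ is large. Refine each cell geometrically towards its ends, into intervals whose length is a small fixed multiple of their distance to the nodes. Stop at distance $\ell_04^{-N^2}$. Let $\mathcal I$ be Chebyshev interpolation of degree $N^2$ on these intervals and constant interpolation on the end pieces. Then $\|\mathcal I\|\le CN$. By Lemma 5.2 and (5.2), $\|w_\nu-\mathcal Iw_\nu\|\le C2^{-N^2}$ for all $\nu$.

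Starting from $\Pi\xi$, compute $\tilde w_{\nu+1}=\mathcal I\Phi(\tilde w_\nu)$ with rounding errors at most $2^{-N^2}$. Then

$$\|\tilde w_{\nu+1}-w_{\nu+1}\|\le CN\|\tilde w_\nu-w_\nu\|+C2^{-N^2}.$$

For $\nu\le N$ these errors are at most $(CN)^{N+1}2^{-N^2}$. Hence the computed iterates stay in the domain of $\Phi$, and $\|\tilde w_N-w\|\le C4^{-N}$.

This also gives the defects. To obtain $V$, interpolate $a_-+\frac12Hg_+$ on the same mesh and integrate. The constant in (2.5) is computed from the cosine expansions of the data. □

**Lemma 5.4** *Fix $n$ and $\kappa$, and let $\varepsilon=2^{-7N}T$. The set of all $(\xi,\tau)$ with gaps in $[\varepsilon,h]$ is covered by at most $CN^C$ parallelepipeds, on each of which $V$ and the $e_j$ differ by at most $\varepsilon$ from polynomials of degree $O(N)$. The same holds for $p(t;\xi,\tau)$ as a function of $(\xi,\tau,t)$ with $\operatorname{dist}(t,\tau)\ge\varepsilon$. For rational data, the covers and the polynomials are computable in time polynomial in $N+s_0$.*

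*Proof:* In the second case, regard $t$ as an additional division point. We distinguish which gap is the largest. It is at least $T/(n+1)$, and we use the other gaps as coordinates.

Divide $[\varepsilon,h]$ into $O(N)$ intervals whose endpoints have ratio at most $1+c'$, and divide $B^{n+1}$ into boxes of side at most $c'$. Keep the products which meet the set in question.

Compare the points of such a product with one of its points in that set, by means of a piecewise linear $\theta$. Then $\psi$ depends affinely on the coordinates, and $\|\psi'\|_{L^\infty}\le(n+1)c'$. For small $c'$, Lemma 5.2 shows that our functions are holomorphic and bounded on a concentric polydisc whose radii are ten times the side lengths.

By Cauchy's formula for divided differences, tensor interpolation at $O(N)$ equidistant nodes per coordinate has error at most $\varepsilon/2$. Errors in the nodal values are amplified by at most $2^{O(N)}$. Since the dimension is bounded, Lemma 5.3 supplies all nodal values in polynomial time. □

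## 6 The global algorithm

We use the following consequence of cylindrical algebraic decomposition, see Collins [8] and Basu, Pollack and Roy [2, Chapters 5 and 11].

> Let a bounded set $S$ be defined by a first order formula over the reals in a fixed number of variables, with at most $D$ polynomials of degree at most $D$. Then the projection of $S$ onto the first axis is a union of $D^{O(1)}$ points and open intervals. Above each interval, $S$ contains the graph of a continuous map whose components have $D^{O(1)}$ intervals of monotonicity. For rational coefficients, one algebraic point of $S$ above each piece can be computed, and approximated to any number of digits, in polynomial time.

The graph is obtained by taking successive midpoints in a cell. It is again described by a formula of polynomial size in boundedly many variables, which bounds its changes of monotonicity. Using semialgebraic approximation to control near-critical values is an idea of Yomdin [21].

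**Theorem 6.1** *Fix $R$ and $L$. There are a constant $C$ and an algorithm with the following properties. The input consists of rational data satisfying (A1)–(A3) and an integer $N\ge1$. After at most $C(N+s_0)^C$ bit operations, the algorithm returns at most $CN^C$ pairs $(u_i,v_i)$. Each $v_i$ is rational, and each $u_i$ is the projection onto $[u_a,u_b]$ of a rational piecewise polynomial. Moreover:*

1. *Each $u_i$ has a state and an adjoint state $p_i$, and*
$$|J(u_i)-v_i|\le2^{-N},\qquad\|u_i-P(-p_i/\lambda)\|\le2^{-N}.$$
2. *Every stationary value is within $2^{-N}$ of some $v_i$.*
3. *If (P) has a global solution with $|y(t,1)|\le R$ on $[0,T]$, then the pair with the least $v_i$ satisfies*
$$|v_i-\min J|\le2^{-N},\qquad J(u_i)\le\min J+2^{1-N}.$$

*Proof:* We may assume that $N$ exceeds a constant. Put $\varepsilon=2^{-7N}T$ and $\delta=2^{-3N}$, and compute the polynomials $\tilde V,\tilde e_j,\tilde p$ of Lemma 5.4.

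For each of the boundedly many pairs $(n,\kappa)$, let $S$ be the set of all $(v,\xi,\tau)$ such that:

- $\xi\in B^{n+1}$, all points $ih$ are nodes, and all gaps are at least $\varepsilon$;
- on some parallelepiped containing $(\xi,\tau)$, we have $v=\tilde V$ and $|\tilde e_j|\le\delta$ for all $j$;
- for every $t$ with $\operatorname{dist}(t,\tau)\ge\varepsilon$ and every parallelepiped containing $(\xi,\tau,t)$, we have $|u^\kappa[\tilde p]-P(-\tilde p/\lambda)|\le\delta$.

This is a first order formula in boundedly many variables, with $CN^C$ polynomials of degree $O(N)$.

*Step 1: Points of $S$ give approximate solutions.* For a point of $S$, the exact defects are $O(\delta)$. The controls $u^\kappa[p]$ and $u=P(-p/\lambda)$ differ by $O(\delta)$ outside a set of measure $O(\varepsilon)$. By Lemma 2.1, $w(\cdot\,;\xi,\tau)$ is a $C\delta$-solution. Lemma 5.1 and (2.5) give

$$|J(u)-v|\le C\delta. \tag{6.1}$$

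*Step 2: No stationary value is missed.* Let $\bar u$ be stationary, with traces $\bar w=(\bar y,\bar p)$. Round its junction points to the nearest multiples of $\varepsilon$ and add the points $ih$. By Theorem 4.1, this gives the nodes of a scheme.

In each cell, the points at distance greater than $\varepsilon/2$ from the nodes form an interval without junctions. So we can choose labels with $\bar u=u^\kappa[\bar p]$ on all these intervals. Put $\xi_j=\bar w(\tau_j)$.

By the choice of $h$, $\bar w$ lies in the domain of the contraction $\Phi$. Lemma 2.1 gives $\|\Phi(\bar w)-\bar w\|\le C\sqrt\varepsilon$, and therefore $\|w(\cdot\,;\xi,\tau)-\bar w\|\le C\sqrt\varepsilon$. As $\sqrt\varepsilon=o(\delta)$, all conditions in the definition of $S$ hold, with a value $v$ such that $|v-J(\bar u)|\le\delta$.

*Step 3: The intervals in the projection of $S$ are short.* Above such an interval, $S$ contains a curve whose $\xi$-part has length at most $CN^C$. Divide it into at most $CN^C\delta^{-1/2}$ arcs along which $\xi$ changes by at most $\sqrt\delta$.

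The positions of the points $ih$ in the list of nodes are constant along the curve, because the gaps are at least $\varepsilon$. Hence the values $w(ih)$ are fixed components of $\xi$. By (5.3) and (6.1), $v$ changes by at most $C\delta$ along each arc. The interval therefore has length at most $CN^C\sqrt\delta\le2^{-N-2}$.

*Step 4: Output.* Compute one point $(v,\xi,\tau)$ of $S$ above each piece of the projection. Round it, with error at most $\varepsilon^2$, to a rational number $v_i$ and a rational scheme. By Lemma 5.2 and (5.2), this changes $w$ by $O(\varepsilon)$.

Lemma 5.3 provides a piecewise polynomial $(y^{(i)},p^{(i)})$ within $\varepsilon$ of the new fixed point. It is again a $C\delta$-solution. We return $u_i=P(-p^{(i)}/\lambda)$ and $v_i$.

Assertion 1 follows from Step 1 and Lemma 5.1, and assertion 2 from Steps 2 and 3. Under the hypothesis of assertion 3, $\min J$ is a stationary value, while $J(u_i)\ge\min J$ for all $i$. So assertion 3 follows from the other two. Every part of the computation takes polynomial time. □

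Rationality was used only for the computations. Steps 1–3 therefore prove a Morse–Sard theorem for the whole class.

**Corollary 6.1** *For all data satisfying (A1)–(A3) and all $N\ge1$, the stationary values can be covered by $CN^C$ intervals of length $2^{-N}$.*

## 7 Examples

**The test problem of [10].** Here $b(y)=-y^2$, $y_0=0$, $y_T=(1-x^2)/2$ and $u_*=\pm1$. The expressions in (1.4) and (1.5) equal $1+u_*+\lambda^2$ and $-2$. They do not vanish for any $\lambda>0$.

Hence every solution of the optimality system has finitely many junction points, and quadratic growth implies (SSC). For every $R$ and rational $T,\lambda$, assertions 1 and 2 of Theorem 6.1 apply. Since $-y^2$ is not monotone, the state bound in assertion 3 remains a hypothesis in this example.

**Radiation.** Let $b(y)=-y^4$, $0\le u_a<u_b$ and $y_0>0$. All states lie in $[0,R]$ if $R\ge\max y_0$ and $R^4\ge u_b$. For rational data with (A3), all of Theorem 6.1 applies.

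This class contains problems on which a local method can fail. Take $T=1$, $y_0=1$, $u_a=1$, $u_b=2$ and $\bar u\equiv1$, so that $\bar y\equiv1$.

Three eigenmodes of the adjoint equation can be combined into a solution $p_0\ne0$ whose trace has a double zero at $t=1/2$. A sum of three exponentials has no further zero, so we may assume $p_0(t)\ge0$. For $y_T=1-Ap_0(1,\cdot)$ with $A>0$, the adjoint state is $Ap_0$. Then $\lambda\bar u+Ap_0\ge\lambda$ everywhere, and $\bar u$ is a strict local solution.

Now raise the control to $2$ on $[\frac12,\frac12+\mu]$. By comparison with linear Robin problems, the change $z$ of the state satisfies $z\ge0$, $\|z(1,\cdot)\|_{L^2}\le C\mu$, and $z(t,1)\ge c\mu$ for $t\ge3/4$. Here $\mu$ is small and the constants are absolute. By (3.1), the objective changes by at most

$$CA\mu^3+C\mu^2-cA\mu^2+\tfrac32\lambda\mu .$$

This is negative if first $A$ is chosen large, then $\mu$ small, and then $\lambda$ small. Thus $\bar u$ is not globally optimal. Both properties of $\bar u$ persist under small perturbations of $y_0$ and $y_T$, so they also occur for rational data satisfying (A3).

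**Remark 7.1** The exponent in Theorem 6.1 grows with $T/h+M$, and we make no claim of uniformity as $\lambda\to0$. The proof of Theorem 4.1 uses that a single switching function controls the nonanalytic part of the optimality system. It does not cover several controls, or controls distributed over the boundary of a domain in $\mathbb R^n$ with $n\ge2$.
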